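# A Short Proof of the Limit Theory of Maximum Approximated Likelihood for Tukey's $g$-and-$h$ Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tukey's $g$-and-$h$ distribution can be fitted by maximizing a likelihood in which the inverse transformation is replaced by a piecewise linear interpolant. Xu & Genton (2015) obtained the limiting distribution of this estimator, including the boundary case $h=0$. They compared the exact and approximated score functions and then invoked the general theory of boundary parameters. We give a short proof that needs neither step. The interpolation error is quadratic in the knot spacing, so one of their five rate requirements already makes the two log-likelihoods uniformly close. A single projection inequality then yields both the rate of convergence and the limit. The same argument gives the null distributions of the approximated likelihood ratio tests.

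**Some key words:** Approximated likelihood; Boundary parameter; Linear interpolation; Projection; Tukey's $g$-and-$h$ distribution.

**Short title:** A short proof for $g$-and-$h$ inference

## 1 Introduction

Transforming a normal variable is a convenient way to produce skewness and heavy tails. In the family proposed by Tukey (1977), an observation has the form
$$
Y=\xi+\omega\tau_{g,h}(Z),\qquad \tau_{g,h}(z)=g^{-1}\{\exp(gz)-1\}\exp(hz^2/2), \tag{1}
$$
where $Z\sim N(0,1)$, $\omega>0$, $h\ge0$, and the case $g=0$ is defined by continuity. The likelihood involves $\tau_{g,h}^{-1}$, which in general must be computed numerically. Earlier methods therefore matched quantiles (Hoaglin, 1985) or solved one equation per observation (Rayner & MacGillivray, 2002). Xu & Genton (2015) interpolated $\tau_{g,h}^{-1}$ instead. Their main theorem says that the resulting estimator has the limiting distribution of the maximum likelihood estimator, whether or not $h$ is on the boundary.

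The only proof of this theorem known to us is the original one, which has two demanding parts. The first is a uniform comparison of score functions. It differentiates the interpolant in the parameters, and it involves five auxiliary functions and seven intermediate points. The second is the treatment of the constraint $h\ge 0$, which draws on Lemma 1 and Theorems 1 and 2 of Self & Liang (1987). The later general results of Ogden (2017) and Griebel et al. (2019) do not shorten the proof. They also compare scores, they give only normal limits, and they assume a smooth approximation, whereas the interpolated likelihood has kinks where an observation crosses a knot.

In this paper, we avoid differentiating the approximated likelihood. Xu & Genton (2015) bound the interpolation error by the knot spacing, which makes the error in the log-likelihood $o_p(\sqrt n)$. But linear interpolation is accurate to second order, and we show that the quantity they already assume to be small also controls the curvature. Under the same assumption, the error in the log-likelihood is therefore $o_p(1)$. The rest is a Taylor expansion and a projection onto a half-space, both carried out in full below.

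The general devices we use are known. That a uniform $o_p(1)$ error preserves the limit of a maximum likelihood estimator appears in Douc et al. (2004), as discussed by Ogden (2017); Nguyen (2026) uses this principle for diffusions. The description of boundary limits by projection goes back to Chernoff (1954) and Self & Liang (1987). Our remainder bound has the form used by Andrews (1999), and comparing an estimator with the maximizer of a quadratic is standard (van der Vaart, 1998, proof of Theorem 5.23). Our contribution is Lemma A.1, which opens this elementary route without requiring any more knots, together with two propositions that clarify the scope of the theorem.

Section 2 defines the estimator. Section 3 states the limit theorems and compares their hypotheses with the original ones, and Section 4 concludes. The conditions and proofs are in the Appendix, where Lemma A.1 and the proof following it form the complete argument for the main theorem.

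## 2 Parameter Estimation

### 2.1 The log-density on the normal scale

Let $\theta=(\xi,\omega,g,h)^T$ range over $\Omega=\mathbb R\times(0,\infty)\times\mathbb R\times[0,\infty)$. Let $y_1,\dots,y_n$ be independent observations from (1) with true parameter $\theta_0=(\xi_0,\omega_0,g_0,h_0)^T$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $z_\theta(y)=\tau_{g,h}^{-1}\{(y-\xi)/\omega\}$. On its support, the density $f_\theta$ of $Y$ satisfies
$$
\log f_\theta(y)=\varphi_\theta\{z_\theta(y)\},\qquad \varphi_\theta(z)=\log\phi(z)-\log\{\omega\tau_{g,h}'(z)\},
$$
where a prime denotes differentiation in $z$. The log-likelihood is $L_n(\theta)=\sum_{i=1}^n\log f_\theta(y_i)$.

Define
$$
s=\int_0^z e^{gu}\,du,\qquad A=e^{gz}+hzs .
$$
Since $s$ has the sign of $z$, we have $A\ge e^{gz}$. Also $\tau_{g,h}'(z)=Ae^{hz^2/2}$ and $A'=gA+h(s+z)$, so
$$
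\varphi_\theta'(z)=-z-(\log\tau_{g,h}')'(z)=-g-(1+h)z-\frac{h(s+z)}{A}. \tag{2}
$$

### 2.2 The approximated likelihood and its maximizer

Take equally spaced knots $-b_n=\mathsf Z_1<\dots<\mathsf Z_{K_n}=b_n$, with spacing $\delta_n=2b_n/(K_n-1)$, and let $\mathsf Y_{k,\theta}=\xi+\omega\tau_{g,h}(\mathsf Z_k)$. The interpolant of $z_\theta$ is
$$
\tilde z_\theta(y)=\mathsf Z_k+\delta_n\frac{y-\mathsf Y_{k,\theta}}{\mathsf Y_{k+1,\theta}-\mathsf Y_{k,\theta}},\qquad \mathsf Y_{k,\theta}\le y\le \mathsf Y_{k+1,\theta}. \tag{3}
$$
The approximated log-likelihood is
$$
\tilde L_n(\theta)=\sum_{i=1}^n\varphi_\theta\{\tilde z_\theta(y_i)\}
$$
if $\mathsf Y_{1,\theta}\le y_{\min}<y_{\max}\le\mathsf Y_{K_n,\theta}$, and $-\infty$ otherwise.

The proof in Xu & Genton (2015) concerns a sequence of maximizers near $\theta_0$. This local interpretation is necessary, because a global maximizer never exists.

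**Proposition 1.** *If $y_{\min}<y_{\max}$, then $\sup_{\theta\in\Omega}\tilde L_n(\theta)=\infty$ for every $b_n>0$ and $K_n\ge2$.*

A similar phenomenon is familiar for the three-parameter log-normal likelihood (Hill, 1963). Accordingly, let
$$
N_n=\{\theta\in\Omega:|\theta-\theta_0|\le r_n\},\qquad r_n\to0,\quad \sqrt n\,r_n\to\infty,
$$
and let $\hat\theta_n$ be any measurable maximizer of $\tilde L_n$ over $N_n$. Under Condition 1 of the Appendix, the maximum is attained with probability tending to one, since $\tilde L_n$ is then continuous on a compact set. The remark after the proof of Theorem 1 shows that the sequence considered by Xu & Genton (2015) is covered as well.

## 3 Statistical Inference

### 3.1 Asymptotic properties of $\hat\theta_n$

Let $I=-E\{\partial^2\log f_{\theta}(y_1)/\partial\theta\,\partial\theta^T\}$, evaluated at $\theta_0$, be the information in one observation. Denote the entries of $I^{-1}$ by $I^{jk}$, and let $\mathbf Z=(Z_1,Z_2,Z_3,Z_4)^T\sim N_4(0,I^{-1})$. The main result is Theorem 1 of Xu & Genton (2015).

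**Theorem 1** (Limit of the Estimator). *Assume Conditions 1–5 of the Appendix.*

*(a) When $h_0>0$, $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $\mathbf Z$.*

*(b) When $h_0=0$, it converges in distribution to*
$$
\begin{pmatrix}Z_1\\Z_2\\Z_3\\Z_4\end{pmatrix}1(Z_4>0)+
\begin{pmatrix}Z_1-(I^{14}/I^{44})Z_4\\Z_2-(I^{24}/I^{44})Z_4\\Z_3-(I^{34}/I^{44})Z_4\\0\end{pmatrix}1(Z_4<0).
$$

Their second theorem follows from the same argument. For a null hypothesis $\theta\in\Omega_0$, define
$$
D_n=2\Big\{\sup_{N_n}\tilde L_n-\sup_{N_n\cap\Omega_0}\tilde L_n\Big\}.
$$

**Theorem 2** (Limits of the Test Statistics). *Assume Conditions 1–5 of the Appendix. The limiting null distribution of $D_n$ is*

1. *$\chi_1^2$ for the hypothesis $g=0$, whatever the value of $h_0\ge0$;*
2. *the mixture $0.5\chi^2_0+0.5\chi^2_1$ for the hypothesis $h=0$;*
3. *the mixture $0.5\chi^2_1+0.5\chi^2_2$ for the hypothesis $g=h=0$.*

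*Here $\chi_0^2$ is the point mass at zero.*

### 3.2 Scope of the conditions

Conditions 1–4 are those of Xu & Genton (2015), stated on $N_n$. Our Condition 5 keeps only the first of the five requirements in their Condition 5. Where they ask for probability one, we ask for probability tending to one. We also make explicit three points that their proof uses tacitly: the neighborhood shrinks more slowly than $n^{-1/2}$, the bound on third derivatives is uniform in $n$, and the score has mean zero.

The next result is not used in the proofs of Theorems 1 and 2. It shows that these conventions add no assumption to the original ones.

**Proposition 2.** *Suppose that*
$$
n\Phi(-b_n)\to0\qquad\text{and}\qquad \sqrt n\,b_n^2/K_n\to0. \tag{4}
$$
*Then Conditions 1–5 hold for every $\theta_0\in\Omega$, with $r_n=n^{-\gamma}$ for any $0<\gamma<1/2$.*

Indeed, the original conditions imply (4) even when they are imposed only at $\theta=\theta_0$. At that point, their Condition 1 gives $\{1-2\Phi(-b_n)\}^n\to1$, which is the first limit in (4). Their Condition 5 gives
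$$
\frac{\sqrt n\,b_n}{K_n}\sup_{|z|\le b_n}|\varphi_{\theta_0}'(z)|\to0 .
$$
The supremum is at least $b_n$ by Lemma A.1, so the second limit follows. As an example, (4) holds for $b_n=2\sqrt{\log n}$ and $K_n=n$.

## 4 Conclusion

The limit theory of the maximum approximated likelihood estimator rests on two elementary facts. Linear interpolation has a quadratic error, so the exact and approximated log-likelihoods differ by $o_p(1)$ near $\theta_0$. A point that nearly minimizes the distance to a given vector over a convex set is close to the projection of that vector. Together, these facts handle the interior case, the boundary case and the three tests. The results are local, as Proposition 1 shows they must be. They do not address which local maximum a particular numerical routine finds.

## Appendix: Technical Proofs

Let $M_n=\sup\{|\varphi_\theta'(z)|:\theta\in N_n,\ |z|\le b_n\}$. Derivatives in $h$ at $h=0$ are one-sided.

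*Condition 1*: With probability tending to one, $\mathsf Y_{1,\theta}\le y_{\min}<y_{\max}\le\mathsf Y_{K_n,\theta}$ for all $\theta\in N_n$.

*Condition 2*: With probability tending to one, $L_n$ is three times differentiable on $N_n$.

*Condition 3*: The third derivatives of $n^{-1}L_n$ are $O_p(1)$ uniformly on $N_n$.

*Condition 4*: The matrix $I$ is positive definite, and the score of one observation at $\theta_0$ has mean zero and covariance $I$.

*Condition 5*: $\sqrt n\,\delta_nM_n\to0$.

**Lemma A.1.** *For every $\theta\in\Omega$, we have $\sup_{|z|\le b_n}|\varphi_\theta'(z)|\ge b_n$. Under Conditions 1 and 5, with probability tending to one,*
$$
\sup_{\theta\in N_n}|\tilde L_n(\theta)-L_n(\theta)|\le4(\sqrt n\,\delta_nM_n)^2\to0 .
$$

*Proof.* Since $s+z$ has the sign of $z$, (2) gives $\varphi_\theta'(-b_n)-\varphi_\theta'(b_n)\ge2b_n$. This proves the first claim. For $\theta\in N_n$ and $|z|\le b_n$, it follows that
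$$
|(\log\tau_{g,h}')'(z)|=|z+\varphi_\theta'(z)|\le 2M_n .
$$

Let $y\in[\mathsf Y_{k,\theta},\mathsf Y_{k+1,\theta}]$, so that $z=z_\theta(y)$ and $\tilde z=\tilde z_\theta(y)$ both lie in $[\mathsf Z_k,\mathsf Z_{k+1}]$. The mean value theorem, applied to the numerator and denominator in (3), gives $u,v$ in this interval with
$$
\tilde z-\mathsf Z_k=(z-\mathsf Z_k)\frac{\tau_{g,h}'(u)}{\tau_{g,h}'(v)}.
$$
The ratio equals $e^x$ with $|x|\le2M_n\delta_n$. For large $n$ we have $|x|\le1$, and hence $|\tilde z-z|\le\delta_n|e^x-1|\le4M_n\delta_n^2$. Therefore $|\varphi_\theta(\tilde z)-\varphi_\theta(z)|\le4M_n^2\delta_n^2$. On the event in Condition 1, this bound applies to all $n$ observations, and we sum it. $\square$

*Proof of Theorem 1.* Give $\mathbb R^4$ the inner product $\langle t,w\rangle=t^TIw$, with norm $\|\cdot\|$. Put
$$
t=\sqrt n(\theta-\theta_0),\qquad W_n=n^{-1/2}I^{-1}\nabla L_n(\theta_0).
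$$
By Condition 4, the central limit theorem and the law of large numbers, $W_n\to\mathbf Z$ in distribution and $-n^{-1}\nabla^2L_n(\theta_0)\to I$ in probability. By Conditions 2 and 3, the second-order Taylor expansion of $L_n$ at $\theta_0$ has remainder $O_p(r_n)\|t\|^2$, uniformly on $N_n$. Together with Lemma A.1, this gives, for all $\theta\in N_n$,
$$
2\{\tilde L_n(\theta)-L_n(\theta_0)\}=\|W_n\|^2-\|t-W_n\|^2+R_n(t),\qquad |R_n(t)|\le\varepsilon_n(1+\|t\|^2), \tag{A.1}
$$
where $\varepsilon_n=o_p(1)$ does not depend on $t$.

Let $C=\mathbb R^4$ if $h_0>0$, and $C=\{t:t_4\ge0\}$ if $h_0=0$. For large $n$, the set $N_n$ corresponds to $\{t\in C:|t|\le\sqrt n\,r_n\}$. Let $\Pi$ be the projection onto $C$ in the norm $\|\cdot\|$, and put $t_n^*=\Pi W_n$. Since $C$ is closed and convex, $\langle t-t_n^*,W_n-t_n^*\rangle\le0$ for $t\in C$. Equivalently,
$$
\|t-t_n^*\|^2\le\|t-W_n\|^2-\|t_n^*-W_n\|^2,\qquad t\in C. \tag{A.2}
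$$
Taking $t=0$ shows that $\|t_n^*\|\le\|W_n\|=O_p(1)$. Thus, with probability tending to one, $\theta_n^*=\theta_0+t_n^*/\sqrt n$ lies in $N_n$, and so $\tilde L_n(\hat\theta_n)\ge\tilde L_n(\theta_n^*)$.

Write $\hat t_n=\sqrt n(\hat\theta_n-\theta_0)$ and $d_n=\|\hat t_n-t_n^*\|$. The last inequality, with (A.1) and (A.2), gives
$$
d_n^2\le R_n(\hat t_n)-R_n(t_n^*)\le\varepsilon_n\big(2+2d_n^2+3\|W_n\|^2\big).
$$
Moving $2\varepsilon_nd_n^2$ to the left shows that $d_n=o_p(1)$. As $\Pi$ is continuous,
$$
\hat t_n=\Pi W_n+o_p(1)\to\Pi\mathbf Z\quad\text{in distribution}. \tag{A.3}
$$

If $h_0>0$, then $\Pi$ is the identity, which proves (a). If $h_0=0$, let $e_j$ denote the $j$th coordinate vector. Then $t_4=\langle t,I^{-1}e_4\rangle$ and $\|I^{-1}e_4\|^2=I^{44}$, so
$$
\Pi\mathbf Z=\mathbf Z-\frac{\min(Z_4,0)}{I^{44}}\,I^{-1}e_4 .
$$
This is the vector in (b). $\square$

*Remark.* The proof uses only that, with probability tending to one, $\hat\theta_n\in N_n$ and $\tilde L_n(\hat\theta_n)\ge\tilde L_n(\theta_n^*)$. The sequence in the proof of Xu & Genton (2015) has both properties. It is $\sqrt n$-consistent, and $\theta_n^*$ is the point $\hat\theta_{H_n}$ with which they compare it.

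*Proof of Theorem 2.* Let $C_0$ be the subset of $C$ on which $t_3=0$, $t_4=0$ or $t_3=t_4=0$, according to the hypothesis. It is closed, convex and contains $0$. The argument for (A.3) therefore applies to the maximizer over $N_n\cap\Omega_0$, with $C_0$ in place of $C$. Substituting both maximizers in (A.1) gives
$$
D_n\to D=\operatorname{dist}^2(\mathbf Z,C_0)-\operatorname{dist}^2(\mathbf Z,C)\quad\text{in distribution},
$$
with distances measured in $\|\cdot\|$. The vectors $\nu_j=I^{-1}e_j/\sqrt{I^{jj}}$ have unit length, and $V_j=\langle\mathbf Z,\nu_j\rangle=Z_j/\sqrt{I^{jj}}$ is standard normal. For the hypothesis $h=0$,
$$
D=V_4^2-\min(V_4,0)^2=\max(V_4,0)^2,
$$
which proves part 2.

In the other two cases $g_0=0$. The identity $\tau_{-g,h}(-z)=-\tau_{g,h}(z)$ shows that the scores for $\xi$ and $g$ are odd in $y-\xi_0$, while those for $\omega$ and $h$ are even. Since $y_1-\xi_0$ is symmetric, $I$ is block diagonal with blocks $\{1,3\}$ and $\{2,4\}$, so $I^{34}=0$. Hence $\nu_3$ and $\nu_4$ are orthogonal, $V_3$ and $V_4$ are independent, and the constraints on $t_3$ and $t_4$ contribute additively to squared distances.

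For the hypothesis $g=0$, any contribution from $t_4$ cancels and $D=V_3^2$. For $g=h=0$, we get $D=V_3^2+\max(V_4,0)^2$. These prove parts 1 and 3. $\square$

*Proof of Proposition 1.* Take $h=0$ and $g\ge1$, and let $\rho=y_{\max}-y_{\min}$. Choose $\xi$ and $\omega$ so that $\mathsf Y_{1,\theta}=y_{\min}$ and $\mathsf Y_{2,\theta}-\mathsf Y_{1,\theta}=g\rho$. Then $\omega e^{g\mathsf Z_1}=g^2\rho/(e^{g\delta_n}-1)$, and (3) gives $0\le\tilde z_\theta(y_i)-\mathsf Z_1\le\delta_n/g$ for every $i$. Consequently,
$$
\varphi_\theta\{\tilde z_\theta(y_i)\}\ge\log\phi(b_n)-\delta_n+\log\frac{e^{g\delta_n}-1}{g^2\rho},
$$
which tends to infinity with $g$. $\square$

*Proof of Proposition 2.* Let $N=\{\theta\in\Omega:|\theta-\theta_0|\le\omega_0/2\}$. Let $\mathcal E$ be the class of smooth functions of $(z,\theta)\in\mathbb R\times N$ for which each partial derivative, including that of order zero, is bounded by $ce^{c|z|}$ for some $c$. This class is closed under sums, products and differentiation. It contains $s$ and $A$. Because $A\ge e^{gz}$, it also contains $1/A$, $\log A$ and $\varphi_\theta(z)$.

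Implicit differentiation gives $\partial z_\theta(y)/\partial\theta=v\{z_\theta(y),\theta\}$, where
$$
v(z,\theta)=-\frac1{\omega A}\Big(e^{-hz^2/2},\ s,\ \omega\frac{\partial s}{\partial g},\ \frac{\omega z^2s}2\Big)^T. \tag{A.4}
$$
Since $h\ge0$, the components of $v$ belong to $\mathcal E$. Differentiation in $\theta_j$ at fixed $y$ is the operator $\partial/\partial\theta_j+v_j\,\partial/\partial z$, which therefore preserves $\mathcal E$. So, for one constant $c$, both $|\partial z_\theta(y)/\partial\theta|$ and all $\theta$-derivatives of $\log f_\theta(y)$ up to order three are bounded by $ce^{c|z_\theta(y)|}$.

*Conditions 1–3.* The variables $z_i=z_{\theta_0}(y_i)$ are independent and standard normal. Put $a_n=\min(b_n,2\sqrt{\log n})$, so that $a_n\to\infty$ and $n\Phi(-a_n)\to0$. From $\Phi(-a)\sim\phi(a)/a$ we get $\Phi(-a+1/a)/\Phi(-a)\to e$ as $a\to\infty$. Hence $\max_i|z_i|\le a_n-1/a_n$ with probability tending to one.

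On this event, move $\theta$ from $\theta_0$ along a segment in $N_n$. As long as $|z_\theta(y_i)|\le a_n$, the implicit function theorem continues $z_\theta(y_i)$ smoothly, and its displacement is at most $r_nce^{ca_n}=n^{-\gamma+o(1)}$. For large $n$ this is less than $1/a_n$, so $z_\theta(y_i)$ never reaches $\pm a_n$. Thus
$$
|z_\theta(y_i)|\le\min(b_n,|z_i|+1)\qquad\text{for all } i \text{ and all }\theta\in N_n .
$$
This gives Conditions 1 and 2. The third derivatives of $n^{-1}L_n$ are then bounded by $n^{-1}\sum_ice^{c(|z_i|+1)}=O_p(1)$, which is Condition 3.

*Condition 4.* Let $F_\theta(y)=\Phi\{z_\theta(y)\}$, and let $\partial$ be any $\theta$-derivative of order one or two, evaluated at $\theta_0$. As a function of $z$, $\partial F_\theta$ is $\phi(z)$ times a member of $\mathcal E$, so it vanishes at both ends of the support. Its derivative in $y$ is $\partial f_\theta$, and hence $E(\partial f_\theta/f_\theta)=0$. All moments involved are finite by the exponential bounds. These identities say that the score has mean zero and covariance $I$.

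If $\lambda^TI\lambda=0$, then $\lambda^T\partial f_\theta/\partial\theta$ vanishes on the support. So $\lambda^T\partial F_\theta/\partial\theta=\phi(z)\lambda^Tv(z,\theta_0)$ is constant, and therefore zero. The four components in (A.4) vanish at $z=0$ to the exact orders $0,1,2,3$, so they are linearly independent. Thus $\lambda=0$, and $I$ is positive definite.

*Condition 5.* For $|z|\ge1$ we have $|s|\ge e^{-|g|}$, and $A\ge hzs$ gives
$$
\frac{h|s+z|}A\le\frac1{|z|}+\frac1{|s|}\le1+e^{|g|}.
$$
For $|z|\le1$, the left side is bounded on $N$ by continuity. By (2), $M_n=O(b_n)$, and so $\sqrt n\,\delta_nM_n=O(\sqrt n\,b_n^2/K_n)\to0$. $\square$
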